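# Base Rates Reverse the Signatures of Bias Mechanisms in Observational Studies

Claude

*Autonomous unpublished manuscript*

## Abstract

Demirel et al. diagnose the source of bias in an observational study from the signs of three covariances. These relate the size of the bias to the unpredictability of selection, treatment and outcome. The signs were derived in a model where each of these events has base rate one half. We ask whether they belong to the mechanism or to the population. We prove that, under any symmetric unimodal prior on treatment probabilities, hidden confounding reverses its published treatment signature whenever at most 3/8 of patients are treated. This holds for every distribution of the confounder and every outcome prior, and 3/8 is optimal. The proof rests on a new sharp inequality for two linear forms in independent random variables. We also show that one causal graph produces all 27 sign patterns, and we find the signals' leading terms for arbitrary priors when the confounder has many levels.

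## 1 Introduction

Comparing an observational study (OS) with a randomized controlled trial (RCT) can reveal that the OS is biased [2, 3]. To repair the study, one also needs to know why. Demirel et al. [1] propose to find out from the errors of the predictive models fitted on the OS. Under confounding, for example, the bias should be large for patients whose treatment is hard to predict. They obtain a table that gives each mechanism a pattern of covariance signs. (Appendix B discusses further related work.)

The table is established for a binary hidden covariate and a one-parameter family of priors, all symmetric about 1/2. The published version of [1] expects it to carry over to other low-uncertainty priors and to multivariate hidden covariates. Applications need such an extension. In their Women's Health Initiative (WHI) cohort, only 33% of the patients are treated.

Does a mechanism keep its signature when the treatment becomes less common? We show that it does not. The reversal is systematic, and it has a threshold that is uniform over all hidden covariates.

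**Contributions.** First, we express the treatment signal exactly in terms of the base rate and one moment ratio (Section 3.1). We find the best lower bound on that ratio (Section 3.2) and deduce the threshold 3/8 (Section 3.3). Next, we show that a single graph realizes every sign pattern (Section 4). We then treat arbitrary priors with many hidden levels, where the outcome signal reverses even under the original priors (Section 5). Finally, we revisit the WHI pattern (Section 6).

## 2 Notation and Background

We use the setting of [1]. Let $X$ be the measured covariates and $U$ the unmeasured ones. We take $U$ to be independent of $X$, with the same law $\pi$ in both studies, and write $\langle h\rangle=\int h\,d\pi$.

Given $X$ and $U$, selection $S$, treatment $A$ and the potential outcome $Y^1$ are independent Bernoulli variables in the OS. Their parameters are $s(U),z(U)\in(0,1)$ and $y(U)\in[0,1]$. The functions $s,z,y$ are drawn independently of one another for each stratum $X=x$. As in the proofs of [1], all moments are taken over this draw.

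The RCT is internally valid and identifies $\langle y\rangle$. The nuisance functions of the OS and the bias in its treated arm are

$$\eta_S=\langle s\rangle,\qquad \eta_A=\frac{\langle sz\rangle}{\langle s\rangle},\qquad \eta_Y=\frac{\langle szy\rangle}{\langle sz\rangle},\qquad b=\langle y\rangle-\eta_Y .$$

**Definition 1 (Covariance signals [1]).** For $T\in\{S,A,Y\}$, let $\rho_T=\operatorname{Cov}\big(|b|,\ \eta_T(1-\eta_T)\big)$.

Under *confounding*, $s$ is constant in $u$. Then $\rho_S=0$, $\eta_A=\langle z\rangle$, and

$$b=-\operatorname{Cov}_\pi(z,y)/\eta_A. \tag{1}$$

Under *type 1 selection*, $z$ is constant in $u$. Every result below about confounding also holds for type 1 selection after exchanging $(z,A)$ with $(s,S)$.

Demirel et al. let $U$ be a fair coin. They draw the two values of each affected mechanism independently from

$$\mathcal F(p)=\mathrm{Unif}\big([0.1,p]\cup[1-p,0.9]\big),\qquad 0.1<p\le0.5 .$$

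They also consider *transportability bias*, where the law of $U$ differs between the studies, and *type 2 selection*, where $S$ is a collider of $A$ and $Y$.

**Table 1.** The signatures of [1].

| Mechanism | $(\rho_S,\rho_A,\rho_Y)$ |
|---|---|
| No bias | $(0,0,0)$ |
| Transportability | $(0,0,+)$ |
| Confounding | $(0,+,+)$ |
| Type 1 selection | $(+,0,+)$ |
| Type 2 selection | nonzero in general |

Only the last row admits a negative signal. Our results do not contradict the table under its stated assumptions.

## 3 Base Rates Drive the Treatment and Selection Signals

### 3.1 A Generative Model with an Arbitrary Base Rate

**Assumption 1 (Symmetric factors).** The mechanism is confounding, and

$$z(u)=a+\sum_{j=1}^n\phi_j(u)\,\xi_j ,$$

where the $\phi_j$ are fixed bounded functions and the $\xi_j$ are independent, bounded and symmetric about zero. Also, $\mathbb E|b|>0$ and $\operatorname{Var}(\eta_A)>0$.

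The number $a$ is the base rate of treatment. Indicator functions $\phi_j$ give independent draws from a symmetric prior, with any number of levels and any $\pi$. The choice $\phi_1(u)=u$, $\phi_2(u)=1-u$ gives the continuous-confounder model of [1]. Additive effects of many hidden covariates are covered too. The law of $y$ is unrestricted.

**Lemma 1 (Separating the base rate).** Under Assumption 1, let $\delta=\eta_A-a$ and $R=\mathbb E[|b|\delta^2]/(\mathbb E|b|\,\mathbb E\delta^2)$. Then

$$\rho_A=\mathbb E|b|\,\operatorname{Var}(\eta_A)\Big(1-\frac{1-a}{a}R\Big), \tag{2}$$

$$\operatorname{Cov}(|b|,\,1-\eta_A)=\mathbb E[|b|\delta^2]/a. \tag{3}$$

So the signal is positive exactly when the odds of treatment exceed $R$.

Two effects compete in (2). The denominator in (1) enlarges the bias where treatment is rare, and at a low base rate these are the strata where treatment is easiest to predict. On the other hand, a large contrast between hidden levels can pull their average toward the centre of the prior, which lowers $R$. We next determine how strong this second effect can be.

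### 3.2 A Sharp Inequality for Two Linear Forms

A variable is *symmetric unimodal* if it is a mixture of uniform laws on intervals $[-r,r]$, $r\ge0$. This includes every even density that is nonincreasing on $[0,\infty)$.

**Theorem 2.** Let $\xi_1,\dots,\xi_n$ be independent, bounded and symmetric unimodal. For any linear forms $L=\sum d_j\xi_j$ and $M=\sum x_j\xi_j$,

$$\mathbb E\big[|L|M^2\big]\ \ge\ \tfrac35\,\mathbb E|L|\ \mathbb EM^2 .$$

Equality holds for $L=\xi_1-\xi_2$ and $M=\xi_1+\xi_2$, with $\xi_1,\xi_2$ uniform on $[-1,1]$.

For Gaussian variables the best constant is 1, and for random signs it is 0. The proof views the difference of the two sides as a quadratic form in $x$. Integration by parts splits this form into a diagonal part and a Gram form on a slice of the cube. At most one diagonal entry is negative, and the Gram form compensates for it.

### 3.3 The Threshold 3/8

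**Theorem 3 (Reversal).** Suppose that Assumption 1 holds.

1. If the $\xi_j$ are unimodal, then
$$\rho_A<\frac{8a-3}{5a}\ \mathbb E|b|\,\operatorname{Var}(\eta_A).$$
In particular, $\rho_A<0$ whenever $a\le3/8$.
2. The threshold is optimal. For each $a\in(3/8,1)$, a fair binary $U$ and a sufficiently narrow uniform prior centred at $a$ give $\rho_A>0$.
3. If the $\xi_j$ have log-concave densities and $a\ge0.77$, then $\rho_A>0$.

Part 1 needs both shape conditions. With a fair binary $U$ and a symmetric two-point prior, $b\ne0$ forces $\delta=0$, so $R=0$ and $\rho_A>0$. Theorem 6 will show that symmetry cannot be dropped either.

**Low uncertainty does not preserve the table.** Replace the treatment prior $\mathcal F(p)$ by its lower half, $\mathrm{Unif}[0.1,p]$. The entropy of treatment given $(X,U)$ has exactly the same distribution as before. But now $a\le0.3$, so $\rho_A<0$ for every $p$.

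**Harmless attrition changes the diagnosis.** Suppose each selected patient is retained with probability $\theta$, independently of everything else. This replaces $s$ by $\theta s$ and leaves the bias function unchanged.

**Corollary 4.** In the type 1 selection model of [1] with prior $\mathcal F(1/2)$, we have $\rho_S<0$ whenever $0<\theta\le3/4$. With any other $\mathcal F(p)$, we have $\rho_S<0$ for all sufficiently small $\theta>0$.

**A signal that keeps its sign.** Equation (3) suggests using $1-\eta_A$, the residual of a treated patient, in place of the conditional variance. Under Assumption 1 with atomless factors, its covariance with $|b|$ is positive at every base rate. This covers every $\mathcal F(p)$ and its rescalings. Under type 1 selection that covariance is zero by independence, and $1-\eta_S$ plays the corresponding role.

## 4 One Graph Produces Every Sign Pattern

We now return to a fair binary $U$, with the two values of each affected mechanism drawn independently from a common prior. Only the priors differ from those of [1].

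**Theorem 5.** Let the outcome prior be uniform on any nondegenerate subinterval of $[0,1]$.

1. Under confounding, uniform treatment priors with base rate in $[1/3,1/2]$ realize all nine sign patterns of $(\rho_A,\rho_Y)$ in $\{-,0,+\}^2$.
2. If $U$ also affects selection, all 27 sign patterns of $(\rho_S,\rho_A,\rho_Y)$ are realized. The pattern $(+,-,+)$ occurs with treatment prior $\mathrm{Unif}[1/4,5/12]$.

In all these models, $b\neq0$ almost surely.

Thus confounding alone can reproduce the transportability row of Table 1. It can also make all three signals exactly zero while almost every stratum is biased.

## 5 Covariances Under Many Hidden Covariates

Concealing $k$ independent fair binary covariates gives a hidden variable with $K=2^k$ equally likely levels. When $K$ is large, we need no assumption on the shape of the priors.

**Theorem 6.** Consider confounding with $K$ equally likely levels. Let the $z(u)$ be i.i.d. with mean $a$, coefficient of variation $c>0$ and skewness $\gamma_A$. Let the $y(u)$ be i.i.d. with mean $\mu$, standard deviation $\sigma>0$ and skewness $\gamma_Y$. As $K\to\infty$ with the priors fixed,

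$$K^{3/2}\rho_A\ \to\ \frac{\sigma a c^2}{\sqrt{2\pi}}\,(1-2a)(\gamma_A-2c),$$

$$K^{3/2}\rho_Y\ \to\ \sqrt{\frac2\pi}\,\sigma^2c\left[\frac{(1-2\mu)\,\gamma_Y\,(3+2\gamma_Ac)}{6}-\sigma c^2\right].$$

**The treatment signal tells whether most patients are treated.** If $\gamma_A<2c$ and $a\neq1/2$, then $\rho_A$ eventually has the sign of $a-1/2$. This applies to all symmetric priors. It also applies to every $\mathrm{Beta}(\alpha,\beta)$ prior, for which

$$\frac{\gamma_A}{2c}=\frac{1-2a}{1-a}\cdot\frac{\alpha+\beta+1}{\alpha+\beta+2}<1 .$$

A narrow right-skewed prior has $\gamma_A>2c$ and gives the opposite sign. The boundary $\gamma_A=2c$ is satisfied by gamma laws, for which proportions are independent of their total [5].

**The outcome signal reverses under the original priors.** If $\mu=1/2$ or $\gamma_Y=0$, the second limit is $-\sqrt{2/\pi}\,\sigma^3c^3<0$. For $\mu=1/2$ the reason is simple. The bias acts as independent noise that pushes $\eta_Y$ away from $1/2$, so the most biased strata look the most predictable. Hence every $\mathcal F(p)$ gives $\rho_Y<0$ for large $K$. Sometimes two hidden covariates are enough.

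**Proposition 7.** Under confounding with $K=4$ equally likely levels and both priors equal to $\mathcal F(p)$, we have $\rho_Y<0$ for all $p$ sufficiently close to $0.1$.

## 6 Revisiting the Women's Health Initiative

Demirel et al. observe the pattern $(+,-,+)$ in their baseline WHI analysis and read it as type 2 selection. The cohort's treatment rate of 33% lies below $3/8$. At that rate, every confounding model in Theorem 3(1) gives a negative treatment signal. Theorem 5 produces the whole pattern at treatment rate $1/3$, with an arbitrarily rare outcome and no edge from $A$ or $Y$ to $S$.

The signs alone therefore do not establish type 2 selection. We do not dispute the separate evidence for it, which comes from the timing of treatment [4] and the correction experiment in [1]. Nor do we claim that our priors describe the WHI. Indeed, the positive treatment signal that [1] reports after concealing age and menopausal status is not what Theorem 3(1) predicts.

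## 7 Conclusion

The sign of a covariance signal depends on the population as well as the mechanism. For symmetric unimodal priors, confounding and type 1 selection reverse their own signatures at base rates up to $3/8$, whatever the hidden covariate. Without restrictions on the priors, one graph is compatible with every pattern.

Our results concern population signals under independently drawn mechanisms and do not address estimation error. The constant $0.77$ is not claimed to be optimal. Theorem 6 leaves a sign undetermined when its limit is zero.

## A Proofs

### A.1 Useful Facts

**(F1)** A sum of independent centred uniform variables has an even density that is nonincreasing on $[0,\infty)$ [6].

**(F2)** If $Z$ has such a density, then $P(|Z+\ell|\le t)$ is nonincreasing in $|\ell|$ [7]. Hence, for independent $Z'$, the variable $|Z+\theta Z'|$ is stochastically nondecreasing in $\theta\ge0$.

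**(F3)** Two bounded, coordinatewise nondecreasing functions of independent variables have nonnegative covariance (Harris's inequality; see [8]).

**(F4)** If $Z$ is symmetric and log-concave, then $\|Z\|_p/\Gamma(p+1)^{1/p}$ is nonincreasing in $p>0$ [9]. Sums of independent log-concave variables are log-concave [6].

**(F5)** Let $\zeta_0,\zeta_1$ be independent and uniform on $[-1,1]$. Put $\Delta=(\zeta_1-\zeta_0)/2$ and $\Sigma=(\zeta_1+\zeta_0)/2$. Then $(\Delta,\Sigma)$ is uniform on $\{|\Delta|+|\Sigma|\le1\}$, and integration gives

$$\mathbb E|\Delta|=\tfrac13,\qquad \mathbb E\Delta^2=\mathbb E\Sigma^2=\tfrac16,\qquad \mathbb E|\Delta|^3=\tfrac1{10},\qquad \mathbb E[|\Delta|\Sigma^2]=\tfrac1{30}.$$

### A.2 Proofs of the Results in Section 3

**Proof of Lemma 1.** Let $C=\operatorname{Cov}_\pi(z,y)$. Given $y$, both

$$C=\sum_j\operatorname{Cov}_\pi(\phi_j,y)\,\xi_j\qquad\text{and}\qquad \delta=\sum_j\langle\phi_j\rangle\,\xi_j$$

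are linear forms in $\xi$. So $(|C|,\delta)$ and $(|C|,-\delta)$ have the same law. In particular, $|\delta|<\min(a,1-a)$ almost surely.

Put $G=|C|/(a^2-\delta^2)$, so that $|b|=G(a-\delta)$ by (1). Terms odd in $\delta$ have mean zero, which gives

$$\mathbb E|b|=a\,\mathbb EG,\qquad \mathbb E[|b|\delta]=-\mathbb E[G\delta^2],\qquad \mathbb E[|b|\delta^2]=a\,\mathbb E[G\delta^2].$$

This proves (3). Since $\eta_A(1-\eta_A)=a(1-a)+(1-2a)\delta-\delta^2$, we also obtain

$$\rho_A=a\,\mathbb EG\,\mathbb E\delta^2-(1-a)\,\mathbb E[G\delta^2], \tag{4}$$

which is (2). ∎

**Proof of Theorem 2.** The equality case follows from (F5).

*Step 1: reduction to the cube.* Write $\xi_j=r_j\zeta_j$, where $r_j\ge0$, the $\zeta_j$ are uniform on $[-1,1]$, and all these variables are independent. The function $\mathbb E[|L|\mid r]$ is even and convex in each $r_j$, hence nondecreasing for $r_j\ge0$. The same is true of $\mathbb E[M^2\mid r]$. By (F3), it suffices to prove the inequality given $r$.

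We may therefore take the $\xi_j$ uniform on $[-1,1]$. By sign changes, scaling and continuity, assume that $n\ge2$ and $1=d_1>d_2\ge\dots\ge d_n>0$. We must show that

$$Q(x):=\mathbb E[|L|M^2]-\tfrac15\,\mathbb E|L|\sum_jx_j^2\ \ge\ 0 .$$

*Step 2: decomposition of $Q$.* Let $T_j=L-d_j\xi_j$, $t_j=|T_j|/d_j$ and $\tau_j=(1-\xi_j^2)/2$. Define a measure $\nu$ on the slice $\{L=0\}$ of the cube by setting, for continuous $F$,

$$\int F\,d\nu=\lim_{\epsilon\downarrow0}\frac1\epsilon\,\mathbb E\big[F(\xi)\mathbf 1\{|L|\le\epsilon\}\big]=\frac1{d_j}\,\mathbb E\Big[F\big(\xi|_{\xi_j=-T_j/d_j}\big)\mathbf 1\{t_j\le1\}\Big]. \tag{5}$$

The second equality holds for each $j$, by integrating over $\xi_j$ first. Taking $j=1$ shows that $\nu$ has mass at most 1.

Integration by parts gives the Stein identity $\mathbb E[\xi_jF]=\mathbb E[\tau_j\,\partial_jF]$ [10]. Approximate $|\cdot|$ by the even function with second derivative $\epsilon^{-1}\mathbf 1_{[-\epsilon,\epsilon]}$ and value 0 at the origin. Applying the identity and letting $\epsilon\downarrow0$ gives

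$$\mathbb E[\xi_j\operatorname{sgn}L]=d_jw_j,\qquad \mathbb E[|L|\xi_i\xi_j]=d_id_j\int\tau_i\tau_j\,d\nu\quad(i\ne j), \tag{6}$$

where $w_j=\int\tau_j\,d\nu$.

For the diagonal terms, averaging $|L|$ over the sign of $\xi_j$ gives $d_j\max(|\xi_j|,t_j)$. Together with (5), this shows that each quantity below equals $d_j$ times the mean of the indicated function of $t=t_j$.

| Quantity | $t\le1$ | $t>1$ |
|---|---|---|
| $\mathbb E\lvert L\rvert$ | $(1+t^2)/2$ | $t$ |
| $\mathbb E[\lvert L\rvert\xi_j^2]$ | $1/4+t^4/12$ | $t/3$ |
| $d_j^2\int\tau_j^2\,d\nu$ | $(1-t^2)^2/4$ | $0$ |

Define

$$h(t)=\begin{cases}-\frac1{10}+\frac25t^2-\frac16t^4,& t\le1,\\[2pt] \frac2{15}t,&t>1,\end{cases}\qquad\quad B_j=d_j\,\mathbb E\,h(t_j).$$

By (6), the table, and the Cauchy–Schwarz inequality for $\nu$,

$$Q(x)=\sum_jB_jx_j^2+\int\Big(\sum_jx_jd_j\tau_j\Big)^2d\nu\ \ge\ \sum_jB_jx_j^2+\Big(\sum_jx_jd_jw_j\Big)^2. \tag{7}$$

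*Step 3: only $B_1$ can be negative.* The function $h$ is nondecreasing, and $\int_0^1h=0$. Put $m=d_2^2<1$. For $j\ge2$, the sum $T_j$ contains $\xi_1$, so (F2) gives

$$B_j\ \ge\ d_j\,\mathbb E\,h(|\xi_1|/d_j)=d_j^2\int_1^{1/d_j}\frac{2t}{15}\,dt=\frac{1-d_j^2}{15}\ \ge\ \frac{1-m}{15}.$$

If $B_1\ge0$ we are done. Assume from now on that $\beta:=-B_1>0$.

By (5) with $j=1$, we have $w_1=\frac12\mathbb E(1-t_1^2)_+$, and $w_j\le\mathbb E\tau_j=1/3$ for $j\ge2$. By (6), $\sum_jd_j^2w_j=\mathbb E|L|$. Hence

$$\lambda:=\sum_{j\ge2}d_j^2w_j=\mathbb E|L|-w_1=\mathbb E\min(t_1,t_1^2),\qquad \sum_{j\ge2}\frac{d_j^2w_j^2}{B_j}\le\frac{5\lambda}{1-m}.$$

Write $x_1w_1=\sum_jx_jd_jw_j-\sum_{j\ge2}x_jd_jw_j$. Cauchy–Schwarz gives

$$x_1^2w_1^2\le\Big(1+\frac{5\lambda}{1-m}\Big)\Big[\Big(\sum_jx_jd_jw_j\Big)^2+\sum_{j\ge2}B_jx_j^2\Big].$$

In view of (7), it remains to prove

$$\beta\Big(1+\frac{5\lambda}{1-m}\Big)\le w_1^2. \tag{8}$$

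Let $q=\sum_{j\ge2}d_j^2\ge m$. The quartic in the definition of $h$ is concave on $[1,\infty)$ and tangent to $2t/15$ at $t=1$, so it lies below $h$ on all of $[0,\infty)$. Moreover, $\mathbb Et_1^2=q/3$ and $\mathbb Et_1^4=q^2/3-\frac2{15}\sum_{j\ge2}d_j^4$. Therefore

$$90\beta=-90\,\mathbb E\,h(t_1)\le9-12q+5q^2-2m^2=3(1-q)(3-q)+2(q^2-m^2). \tag{9}$$

*Step 4: proof of (8) when $q\le1$.* Here we use $\lambda\le q/3$ and $w_1\ge(3-q)/6$. Put $\omega=(q-m)/(1-m)\in[0,1]$. Substituting (9) and expanding,

$$90\beta\Big(1+\frac{5\lambda}{1-m}\Big)\le(3-q)(3+2q)+\omega\Big[2(1-m)(q+m)+\tfrac{10}3q(q+m)-5q(3-q)\Big].$$

Since $m\le q\le1$, we have $(1-m)(q+m)\le2q-q^2$. The bracket is thus at most $-11q+\frac{29}3q^2\le0$. Finally,

$$(3-q)(3+2q)\le\tfrac52(3-q)^2\le90w_1^2 .$$

*Step 5: proof of (8) when $q>1$.* Shrink $d_3,\dots,d_n$ by a common factor until $q=1$. By (F2), this cannot increase $\mathbb E\,h(t_1)$. Applying (9) to the shrunken coefficients shows that the original $\beta$ is at most $(1-m^2)/45$. For the original coefficients, the AM–GM inequality then gives

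$$\beta\Big(1+\frac{5\lambda}{1-m}\Big)\le\frac{(1+m)(1-m+5\lambda)}{45}\le\frac{(2+5\lambda)^2}{180}. \tag{10}$$

The formulas for $w_1$, $\lambda$ and $B_1$ yield

$$13w_1-5\lambda-2+45B_1=\mathbb E\,k(t_1),\qquad k(t)=\begin{cases}\frac{13}2t^2-\frac{15}2t^4,&t\le1,\\[2pt] t-2,&t>1.\end{cases}$$

For $r\le1$, we have $\int_0^rk=\frac{13}6r^3-\frac32r^5\ge0$. For $r>1$, we have $\int_0^rk=\frac16+\frac12(r-2)^2>0$. By (F1), $t_1$ is a mixture of uniform laws on intervals $[0,r]$, so $\mathbb E\,k(t_1)\ge0$.

Since $B_1<0$, it follows that $2+5\lambda\le13w_1$. The right side of (10) is then at most $\frac{169}{180}w_1^2$, which proves (8). ∎

**Proof of Theorem 3.** We keep the notation of the proof of Lemma 1.

*Part 1.* Let $\mathbb E^*$ denote expectation under the probability measure with density $|C|/\mathbb E|C|$. Apply Theorem 2 given $y$, and note that $\delta$ is independent of $y$. This gives $\mathbb E^*\delta^2\ge\frac35\mathbb E\delta^2>0$.

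The law of $\delta$ has no atom outside zero, so $\delta^2$ is not constant under this measure. The function $1/(a^2-\delta^2)$ is strictly increasing in $\delta^2$, and thus has strictly positive covariance with it. Hence

$$R\,\mathbb E\delta^2=\frac{\mathbb E^*[\delta^2/(a^2-\delta^2)]}{\mathbb E^*[1/(a^2-\delta^2)]}>\mathbb E^*\delta^2\ge\tfrac35\,\mathbb E\delta^2 .$$

Substitute $R>3/5$ in (2).

*Part 2.* Take $z(u)=a(1+v\zeta_u)$, with $\zeta_0,\zeta_1$ as in (F5). Then $\delta=av\Sigma$, and $|b|$ equals $|\Delta|/(1+v\Sigma)$ times an independent factor. Averaging over the sign of $\Sigma$ and integrating out $\Delta$ gives

$$R=R(v):=6\,\frac{\int_0^1x^2(1-x)^2(1-v^2x^2)^{-1}\,dx}{\int_0^1(1-x)^2(1-v^2x^2)^{-1}\,dx}. \tag{11}$$

As $v\downarrow0$, we have $R(v)\to3/5<a/(1-a)$. Apply (2).

*Part 3.* Hölder's inequality and (F4), applied given $y$, show that

$$\mathbb E[|C|\delta^2]\le6^{1/3}\,\mathbb E|C|\cdot\tfrac12\,6^{2/3}\,\mathbb E\delta^2=3\,\mathbb E|C|\,\mathbb E\delta^2 .$$

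Since $|\delta|<1-a$, we have $|C|/a^2\le G\le|C|/(2a-1)$. By (4),

$$\rho_A\ge\mathbb E|C|\,\mathbb E\delta^2\Big(\frac1a-\frac{3(1-a)}{2a-1}\Big).$$

This is positive when $3a^2-a-1>0$, which holds for $a\ge0.77$. ∎

**Proof of Corollary 4.** After attrition, the selection prior is symmetric about $\theta/2$. For $p=1/2$ it is uniform, so Theorem 3(1) applies. For general $p$, the ratio $R$ is positive and does not depend on $\theta$. By (2), $\rho_S<0$ exactly when $\theta<2R/(1+R)$. ∎

### A.3 Proof of the Result in Section 4

**Proof of Theorem 5.** For $u\in\{0,1\}$, set

$$y(u)=\mu+w\zeta'_u,\qquad z(u)=a(1+v\zeta_u),\qquad s(u)=\theta(1+\epsilon J_u).$$

The $\zeta_u,\zeta_u'$ are uniform on $[-1,1]$, and $J_u$ equals $1$ with probability $3/4$ and $-1$ otherwise. All these variables are independent. We let $a\in[1/3,1/2]$, $v\in[1/4,1]$, $\theta\in[1/4,3/4]$ and $0\le\epsilon\le1/4$. The case $\epsilon=0$ is confounding.

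Define $\Delta',\Sigma'$ from $\zeta'$ as in (F5), and put

$$t=\frac{s(1)z(1)-s(0)z(0)}{s(1)z(1)+s(0)z(0)} .$$

Then $b=-wt\Delta'\neq0$ almost surely, and $\eta_Y=\mu+w(\Sigma'+t\Delta')$.

*The outcome signal.* By symmetry and (F5),

$$\rho_Y=-w^3\operatorname{Cov}\big(|t\Delta'|,\ \Sigma'^2+t^2\Delta'^2\big)=\frac{w^3}{90}\Big(2\,\mathbb E|t|+5\,\mathbb E|t|\,\mathbb Et^2-9\,\mathbb E|t|^3\Big). \tag{12}$$

This does not depend on $a$ or $\theta$. Let $\epsilon=0$. If $v=1/4$, then $|t|\le1/4$, so $\rho_Y>0$. If $v=1$, then $|t|$ has density $2/(1+x)^2$ on $[0,1]$. Its first three moments are $2\ln2-1$, $3-4\ln2$ and $6\ln2-4$. The bracket in (12) is then less than $-0.2$, so $\rho_Y<0$.

*The treatment signal.* This does not depend on $\theta$. Let $\epsilon=0$. At $a=1/3$ it is negative for every $v$, by Theorem 3. Since $(1-v^2x^2)/(1-x^2)$ is nondecreasing in $x$, (11) gives

$$R(v)\le R(1)=\frac{6\,(2\ln2-4/3)}{2\ln2-1}<1 .$$

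So at $a=1/2$ it is positive for every $v$.

The signals are jointly continuous in the parameters, by dominated convergence. By the intermediate value theorem, we can choose $v$ to give $\rho_Y$ any sign, including zero, and then choose $a$ to do the same for $\rho_A$. This proves part 1. By compactness, we can also fix $\epsilon>0$ so small that these four strict sign statements remain true, uniformly in $v$.

*The selection signal.* Let $\Lambda=\log(z(1)/z(0))$. It is a difference of i.i.d. log-concave variables, so it is symmetric and unimodal. Put

$$\psi(\ell)=\frac w3\,\mathbb E\tanh\frac{|\ell+\Lambda|}2,\qquad \ell_\epsilon=\log\frac{1+\epsilon}{1-\epsilon}.$$

Then $\mathbb E[|b|\mid s]$ equals $\psi(\ell_\epsilon)$ if $J_0\ne J_1$, and $\psi(0)$ otherwise. By (F2), $|\ell_\epsilon+\Lambda|$ stochastically dominates $|\Lambda|$. Their second moments differ, so $\psi(\ell_\epsilon)>\psi(0)$.

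The event $J_0\ne J_1$ has probability $3/8$, and $\eta_S=\theta$ on it. Also, $\mathbb E\eta_S=\theta(1+\epsilon/2)$ and $\mathbb E\eta_S^2=\theta^2(1+\epsilon+5\epsilon^2/8)$. Hence

$$\rho_S=\tfrac38\big(\psi(\ell_\epsilon)-\psi(0)\big)\,\theta\epsilon\,\Big(\theta\big(1+\tfrac58\epsilon\big)-\tfrac12\Big).$$

Choosing $v$, then $a$, then $\theta$ gives any of the 27 patterns. The choice $(v,a,\theta)=(1/4,1/3,3/4)$ gives $(+,-,+)$. ∎

### A.4 Proofs of the Results in Section 5

**Proof of Theorem 6.** Realize $z(1),z(2),\dots$ as one i.i.d. sequence, and write $\mathbb E_z$ for expectation given it. Put $\kappa=\sqrt{2/\pi}$, $d_u=z(u)/\eta_A-1$, $\xi_u=(y(u)-\mu)/\sigma$, and

$$L=K^{-1/2}\sum_{u\le K}d_u\xi_u,\qquad M=K^{-1/2}\sum_{u\le K}(1+d_u)\xi_u .$$

Then $b=-\sigma L/\sqrt K$ and $\eta_Y=\mu+\sigma M/\sqrt K$. We have $\langle d\rangle=0$. Almost surely, $\hat c^2:=\langle d^2\rangle\to c^2$ and $\hat m:=\langle d^3\rangle\to\gamma_Ac^3$.

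Let $\mathcal G_K=\{\eta_A\ge a/2,\ \hat c\ge c/2\}$. On this event $|d_u|\le2/a$. Its complement has exponentially small probability by Hoeffding's inequality. Since $L$, $M$ and $\hat c$ are bounded by powers of $K$, the complement is negligible in all the moments below.

*Step 1: two conditional expansions.* We claim that, almost surely,

$$\sqrt K\big(\mathbb E_z|L|-\kappa\hat c\big)\to0,\qquad \sqrt K\,\mathbb E_z[|L|M]\to\frac{\kappa\gamma_Yc\,(3+2\gamma_Ac)}6, \tag{13}$$

and that both left sides are bounded by a constant on $\mathcal G_K$.

Let $\Phi(t)=\mathbb E_ze^{itL}$ and $\Psi(t)=\mathbb E_z[Me^{itL}]$. From $|x|=\frac2\pi\int_0^\infty(1-\cos tx)\,t^{-2}dt$ and $\mathbb E_zM=0$,

$$\mathbb E_z|L|-\kappa\hat c=\frac2\pi\int_0^\infty\frac{e^{-\hat c^2t^2/2}-\operatorname{Re}\Phi(t)}{t^2}\,dt,\qquad \mathbb E_z[|L|M]=-\frac2\pi\int_0^\infty\frac{\operatorname{Re}\Psi(t)}{t^2}\,dt .$$

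Let $\chi$ be the characteristic function of $\xi_u$. Near zero,

$$\log\chi(r)=-\frac{r^2}2-\frac{i\gamma_Yr^3}6+O(r^4),\qquad -\frac{i\chi'(r)}{\chi(r)}=ir-\frac{\gamma_Yr^2}2+O(r^3).$$

Fix a small $t_0>0$. Uniformly on $\mathcal G_K$ and for $0\le t\le t_0\sqrt K$,

$$\Phi(t)=\exp\Big(-\frac{\hat c^2t^2}2-\frac{i\gamma_Y\hat mt^3}{6\sqrt K}+O\Big(\frac{t^4}K\Big)\Big),\qquad \frac{\Psi(t)}{\Phi(t)}=i\hat c^2t-\frac{\gamma_Y(\hat c^2+\hat m)t^2}{2\sqrt K}+O\Big(\frac{t^3}K\Big).$$

So, up to errors $O(K^{-1}t^2e^{-c^2t^2/32})$,

$$\operatorname{Re}\Phi(t)=e^{-\hat c^2t^2/2},\qquad \operatorname{Re}\Psi(t)=\frac{\gamma_Y\,e^{-\hat c^2t^2/2}}{\sqrt K}\Big(\frac{\hat c^2\hat m\,t^4}6-\frac{(\hat c^2+\hat m)\,t^2}2\Big).$$

After multiplication by $\sqrt K$, this range of $t$ contributes $O(K^{-1/2})$ to the first expression in (13). It contributes $\kappa\gamma_Y(3\hat c^2+2\hat m)/(6\hat c)+O(K^{-1/2})$ to the second.

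Apart from an exponentially small Gaussian tail, the remaining range contributes at most

$$\int_{t_0}^\infty\big(|\Phi(r\sqrt K)|+|\Psi(r\sqrt K)|\big)\,r^{-2}\,dr .$$

Here $|\Phi|\le1$ and $|\Psi|\le(1+\hat c^2)^{1/2}$, which proves the claimed boundedness.

Choose $z^*\ne a$ in the support of the treatment prior. For all but countably many $r$, we have $|\chi(r(z^*/a-1))|<1$. Almost surely, the empirical law of the $d_u$ converges weakly to the law of $z(1)/a-1$. So for each such $r$, a positive fraction of the numbers $|\chi(rd_u)|$ stay bounded away from 1. It follows that

$$\Phi(r\sqrt K)=\prod_u\chi(rd_u)\qquad\text{and}\qquad\Psi(r\sqrt K)=\frac{-i}{\sqrt K}\sum_u(1+d_u)\chi'(rd_u)\prod_{u'\ne u}\chi(rd_{u'})$$

both tend to zero. Dominated convergence proves (13).

*Step 2: the treatment signal.* The first convergence in (13) also holds in $L^2$, and $\eta_A(1-\eta_A)$ has standard deviation $O(K^{-1/2})$. Hence

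$$K^{3/2}\rho_A=\kappa\sigma K\operatorname{Cov}\big(\hat c,\ \eta_A(1-\eta_A)\big)+o(1).$$

On $\mathcal G_K$, both arguments are smooth functions of means of bounded i.i.d. variables, with bounded derivatives. So the delta method applies to their covariance. With $W=z(1)/a-1$, their influence functions are $(W^2-c^2-2c^2W)/(2c)$ and $a(1-2a)W$. These have covariance $a(1-2a)c^2(\gamma_A-2c)/2$, which gives the first limit.

*Step 3: the outcome signal.* Expanding $\eta_Y(1-\eta_Y)$,

$$K^{3/2}\rho_Y=\sigma^2(1-2\mu)\sqrt K\,\mathbb E[|L|M]-\sigma^3\operatorname{Cov}(|L|,M^2).$$

The first term converges by (13) and bounded convergence. By the Lindeberg theorem given $z$, the pair $(L,M)$ converges in law to $(cZ,\,cZ+Z')$, where $Z,Z'$ are independent standard normals. All moments of $(L,M)$ are bounded in $K$, so

$$\operatorname{Cov}(|L|,M^2)\to c^3\operatorname{Cov}(|Z|,Z^2)=\kappa c^3 .$$

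This gives the second limit. ∎

**Proof of Proposition 7.** As $p\downarrow0.1$, the prior $\mathcal F(p)$ converges weakly to the uniform law on $\{0.1,0.9\}$. Both $|b|$ and $\eta_Y$ are continuous on $[0.1,0.9]^8$, so it suffices to treat this limit.

Write $y(u)=\frac12+0.4\,\varepsilon_u$ with independent fair signs $\varepsilon_u$. Let $W_u=z(u)/\sum_{u'}z(u')$, $L=\sum(W_u-\frac14)\varepsilon_u$ and $M=\sum W_u\varepsilon_u$. Then $\rho_Y=-0.4^3\operatorname{Cov}(|L|,M^2)$. Enumerating the signs gives the following moments conditional on $W$.

| $W$, up to order | Probability | $\mathbb E\lvert L\rvert$ | $\mathbb EM^2$ | $\mathbb E[\lvert L\rvert M^2]$ |
|---|---|---|---|---|
| $(1,1,1,1)/4$ | $1/8$ | $0$ | $1/4$ | $0$ |
| $(9,1,1,1)/12$ | $1/4$ | $1/2$ | $7/12$ | $11/48$ |
| $(9,9,1,1)/20$ | $3/8$ | $3/10$ | $41/100$ | $73/500$ |
| $(9,9,9,1)/28$ | $1/4$ | $3/14$ | $61/196$ | $339/5488$ |

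Averaging over $W$ gives $\mathbb E[|L|M^2]>0.127$, while $\mathbb E|L|\,\mathbb EM^2<0.292\times0.409<0.120$. Hence $\rho_Y<0$. ∎

## B Related Work

### B.1 Diagnosing Bias

The signals, the independent-draw model and the binary case of (1) are due to Demirel et al. [1]. They obtain the positive entries of Table 1 by evaluating integrals numerically over the family $\mathcal F(p)$. We know of no earlier sign theorem outside that family.

Benchmarking methods detect bias or bound its strength [2, 3]. Karlsson and Krijthe [11] detect confounding through dependence between mechanisms across environments. Nanavati et al. [12] use dependent mechanism shifts to locate confounding and selection. These methods do not use the sign patterns studied here.

### B.2 Where Hidden Bias Concentrates

Black and Smith [13] show, in a Gaussian selection model, that the bias of a matched treatment contrast is smallest at propensity $1/2$. Stürmer et al. [14] study trimming in simulations that place confounding in the tails of the propensity score. We instead derive the association between bias and propensity from independently drawn mechanisms, uniformly over a nonparametric class.

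The idea that many small random distortions behave like Gaussian sampling noise appears in Jeong and Rothenhäusler [15]. Theorem 6 needs the first correction to that Gaussian limit, which we obtain by a classical Edgeworth-type Fourier argument.

### B.3 Moment Inequalities

Latała and Oleszkiewicz [16] found sharp Khinchine inequalities for one linear form in uniform variables. Eskenazis, Nayar and Tkocz [17] prove related comparisons for symmetric unimodal variables. The reduction from unimodal to uniform variables goes back to Khinchine (see [6]), and the integration by parts is Stein's [10]. Theorem 2 bounds a mixed moment of two different forms, and to our knowledge it is new.
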